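\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathcal E}
\newcommand{\uE}{\underline{\mathcal E}}
\newcommand{\oE}{\overline{\mathcal E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A short convergence proof for binary interaction methods in global optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Benfenati, Borghi and Pareschi on the convergence of kinetic optimization methods driven by binary interactions. Exchanging the two interacting particles yields an exact formula for the dissipation of the variance. The error estimate then follows from one Lipschitz bound, which compares the limit point with the initial distribution. The original constants are preserved, the pairwise weight parameter need not be large, and the microscopic dynamics requires no second derivatives of the objective. Together with a continuity argument, the same method gives the corresponding theorems for the macroscopic and the combined dynamics.
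\end{abstract}

\tableofcontents

\section{Introduction}

Consensus based optimization (CBO) methods \cite{PTTM,CCTT,CJLZ} look for
\[
v^\star\in\operatorname*{argmin}_{v\in\RR^d}\EE(v)
\]
by moving a population of particles towards an average weighted by $e^{-\alpha\EE}$. In the kinetic based optimization (KBO) methods of Benfenati, Borghi and Pareschi \cite{BBP}, particles also meet in pairs and move towards a weighted average of the pair, so that their distribution solves an equation of Boltzmann type. A survey of kinetic models in optimization can be found in \cite{BHP}.

The main result of \cite{BBP}, Theorem 4.1 there, concerns the purely pairwise dynamics. Under two explicit conditions on the parameters and the initial datum, it states that the mean position converges and it bounds the value of $\EE$ at the limit. Theorems 4.2 and 4.3 of that paper are the analogues for the global average and for both averages together. The last of these is stated with its proof omitted.

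The argument of \cite{BBP} follows the scheme of \cite{CCTT,CJLZ}, which is also used in \cite{HJK,AFT}. The variance is first shown to decay. In the pairwise case this rests on Young's inequality and on a comparison of the weights with parameters $\beta$ and $2\beta$, valid for large $\beta$. A second order expansion of $e^{-\beta\EE}$ then gives a differential inequality for its integral against the solution. Finally this inequality is integrated, and the limit of the integral is identified. We know of no other proof for the pairwise dynamics. The different approach of \cite{FKR}, adapted to jump processes in \cite{AAFH}, allows much more general initial data, but it concerns Fokker--Planck equations driven by the global average and assumes growth of $\EE$ away from its minimizer.

Here we prove the main theorem from the equations for the mean and the variance alone. Two observations make this possible. First, in coordinates centered at the mean, the mixed term in the dissipation of the variance vanishes by symmetry, so there is no need to estimate it. Second, the bound which shows that the mean converges also shows how far it travels. Since $e^{-\beta\EE}$ is Lipschitz continuous, this already gives the error estimate. The comparison of weights, the second order expansion, the second differential inequality and the limit under the integral all disappear.

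Several ingredients are borrowed, and all are proved again below. The exchange identity \eqref{eq:swap}, its use on the quadratic terms, and the convergence of the mean through integrability of its derivative are in \cite{BBP}. Error estimates for merely Lipschitz objectives were obtained for a time-discrete CBO scheme in \cite{WWB}. For the two companion theorems we also use a continuity argument as in \cite{CCTT,CJLZ,BBP}, Glaeser's inequality \cite{Gl}, and a bound on the weighted mean which, up to the constant, is a special case of \cite[Lemma 5.13]{GHKV}.

Section \ref{S2} recalls the model and Section \ref{S3} estimates its first two moments. The convergence theorems are proved in Section \ref{S4}, and a brief discussion closes the paper. The proof of the main theorem does not use Sections \ref{S32} and \ref{S42}.

\section{The kinetic model}\label{S2}

Throughout, $\EE:\RR^d\to\RR$ is continuous, $\uE:=\inf\EE$ is finite, and $\omega_\beta:=e^{-\beta\EE}$ for $\beta>0$. The probability distribution of the particles at time $t$ is $f(v,t)$, and $f_0=f(\cdot,0)$.

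\subsection{The binary interaction}

Fix $\alpha,\beta>0$. For a particle at $v$ with a partner at $v_*$, set
\[
\gamma:=\frac{\omega_\beta(v_*)}{\omega_\beta(v)+\omega_\beta(v_*)}\in(0,1).
\]
The {\it microscopic} and {\it macroscopic} estimates of the best position are, respectively,
\[
v_{\beta,\EE}:=(1-\gamma)v+\gamma v_*,\qquad
v_{\alpha,\EE}(t):=\frac{\int_{\RR^d} v\,\omega_\alpha(v)f(v,t)\,dv}{\int_{\RR^d}\omega_\alpha(v)f(v,t)\,dv}.
\]
With $a:=v_{\beta,\EE}-v=\gamma(v_*-v)$ and $b:=v_{\alpha,\EE}(t)-v$, the interaction rule of \cite{BBP} is
\begin{equation}\label{eq:rule}
v'=v+\lambda_1a+\lambda_2b+\sigma_1D(a)\xi_1+\sigma_2D(b)\xi_2.
\end{equation}
Here $\lambda_k,\sigma_k\ge0$, and the components of $\xi_1,\xi_2\in\RR^d$ are i.i.d.\ with mean zero and variance one. The exploration is either isotropic, $D(u)=|u|I_d$, or anisotropic, $D(u)=\operatorname{diag}(u_1,\dots,u_d)$. Thus $|D(u)\xi_k|^2$ has expectation $\kappa|u|^2$, where $\kappa=d$ in the first case and $\kappa=1$ in the second. We abbreviate
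\[
s_k:=\lambda_k^2+\kappa\sigma_k^2,\qquad k=1,2.
\]

\subsection{The Boltzmann description}

We write $\la\cdot\ra$ for the expectation over all four variables $v,v_*,\xi_1,\xi_2$, which are independent, with $v$ and $v_*$ distributed according to $f(\cdot,t)$. The Boltzmann equation in weak form is
\begin{equation}\label{eq:boltz}
\frac{d}{dt}\int_{\RR^d}\phi(v)f(v,t)\,dv=\la\phi(v')-\phi(v)\ra.
\end{equation}
As in \cite{BBP}, a solution is taken as given. It is understood to have finite second moments and to satisfy \eqref{eq:boltz}, integrated in time, for smooth $\phi$ of at most quadratic growth. Differential relations are meant for almost every $t$.

The mean, the centered positions and the variance are
\[
m(t):=\la v\ra,\qquad x:=v-m,\qquad x_*:=v_*-m,\qquad V(t):=\tfrac12\la|x|^2\ra.
\]
Taking $\phi=v$ and $\phi=|v|^2$ gives $\dot m=\la v'-v\ra$ and $\dot V=\la x\cdot(v'-v)\ra+\frac12\la|v'-v|^2\ra$. After averaging over the noise, these read
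\begin{equation}\label{eq:mom}
\begin{split}
\dot m&=\lambda_1\la a\ra+\lambda_2\la b\ra,\\
\dot V&=\lambda_1\la x\cdot a\ra+\frac{s_1}2\la|a|^2\ra
+\lambda_2\la x\cdot b\ra+\frac{s_2}2\la|b|^2\ra+\lambda_1\lambda_2\la a\cdot b\ra.
\end{split}
\end{equation}

\section{Main properties}\label{S3}

\subsection{The case of the microscopic best estimate alone}\label{S31}

The concentration rate of the pairwise dynamics is expressed through the oscillation of $\EE$.

\begin{assumption}\label{a:bound}
The supremum $\oE:=\sup\EE$ is finite. We set $C_{\beta,\EE}:=e^{\beta(\oE-\uE)}\ge1$.
\end{assumption}

\begin{proposition}\label{p:micro}
Let $f$ solve \eqref{eq:boltz} with $\lambda_2=\sigma_2=0$, and let Assumption \ref{a:bound} hold. If $\mu:=\lambda_1/C_{\beta,\EE}-s_1>0$, then $V(t)\le V(0)e^{-\mu t}$, and $m(t)$ converges to a point $\tilde v$ with
\[
|\tilde v-m(0)|\le\frac{2\lambda_1}{\mu}\sqrt{V(0)}.
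\]
\end{proposition}

We need three averages of $a$. They do not depend on the dynamics.

\begin{lemma}\label{l:pair}
With $G:=\la\gamma|x|^2\ra$, one has
\[
\la x\cdot a\ra=-G,\qquad \la|a|^2\ra\le2V,\qquad |\la a\ra|\le\sqrt V.
\]
\end{lemma}

\begin{proof}
Exchanging $v$ and $v_*$ turns $\gamma$ into $1-\gamma$. Hence
\begin{equation}\label{eq:swap}
\la\gamma\psi\ra=\tfrac12\la\psi\ra\qquad\text{for integrable $\psi$ with }\psi(v,v_*)=\psi(v_*,v).
\end{equation}
Since $x$ and $x_*$ are independent and centered, $\la x\cdot x_*\ra=0$ and $\la|x_*-x|^2\ra=4V$. As $a=\gamma(x_*-x)$, we obtain
\begin{align*}
\la x\cdot a\ra&=\la\gamma\,x\cdot x_*\ra-G=-G,\\
\la|a|^2\ra&\le\la\gamma|x_*-x|^2\ra=2V,\\
|\la a\ra|&=|\la(\gamma-\tfrac12)(x_*-x)\ra|\le\tfrac12\la|x_*-x|^2\ra^{1/2}=\sqrt V.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:micro}]
We have $\gamma\ge1/(2C_{\beta,\EE})$, so $G\ge V/C_{\beta,\EE}$. By \eqref{eq:mom} and the lemma,
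\[
\dot V\le-\lambda_1G+s_1V\le-\mu V.
\]
Therefore $V(t)\le V(0)e^{-\mu t}$ and $|\dot m|\le\lambda_1\sqrt{V(0)}\,e^{-\mu t/2}$. Integrating the last bound over $(0,\infty)$ completes the proof.
\end{proof}

\subsection{The case including the macroscopic best estimate}\label{S32}

For the full rule \eqref{eq:rule} one more quantity enters, namely $z(t):=v_{\alpha,\EE}(t)-m(t)$.

\begin{proposition}\label{p:full}
Let $f$ solve \eqref{eq:boltz} with $\lambda_1+\lambda_2\le1$. Then
\[
|\dot m|\le\lambda_1\sqrt V+\lambda_2|z|,\qquad
\dot V\le-(2\lambda_2-s_1)V+s_2\left(V+|z|^2\right).
\]
\end{proposition}

\begin{proof}
From $b=z-x$ we get $\la b\ra=z$, $\la x\cdot b\ra=-2V$ and $\la|b|^2\ra=2V+|z|^2$. By \eqref{eq:swap}, $\la\gamma\ra=\frac12$ and $\la\gamma(x+x_*)\ra=0$, so that $\la a\ra=-2\la\gamma x\ra$. Consequently
\begin{align*}
\lambda_1\lambda_2\la a\cdot b\ra
&=\lambda_1\lambda_2G-2\la\gamma\,(\lambda_1x)\cdot(\lambda_2z)\ra\\
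&\le\lambda_1\lambda_2G+\lambda_1^2G+\tfrac12\lambda_2^2|z|^2
\le\lambda_1G+\tfrac12s_2|z|^2.
\end{align*}
Insert these relations and Lemma \ref{l:pair} in \eqref{eq:mom}. The terms containing $G$ cancel, and both bounds follow.
\end{proof}

\section{Convergence to the global minimum}\label{S4}

We state the results under the regularity hypothesis of \cite{BBP}, although the main theorem needs less (see Remark \ref{r:lip}).

\begin{assumption}\label{a:reg}
The function $\EE$ is of class $C^2$, with $|\nabla\EE|\le c_1$ and $\|\nabla^2\EE\|_2\le c_2$ on $\RR^d$ for some $c_1,c_2>0$.
\end{assumption}

Define
\[
w_\beta:=\frac{\omega_\beta}{\|\omega_\beta\|_{L^1(f_0)}},\qquad
K_\beta:=\sup w_\beta=\frac{e^{-\beta\uE}}{\|\omega_\beta\|_{L^1(f_0)}}\ge1,
\]
and
\[
r(\beta):=\frac{\log K_\beta}{\beta}=-\frac1\beta\log\|\omega_\beta\|_{L^1(f_0)}-\uE.
\]

\subsection{The case of the microscopic best estimate alone}\label{S41}

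\begin{theorem}[{\cite[Theorem 4.1]{BBP}}]\label{t:main}
Let $f$ solve \eqref{eq:boltz} with $\lambda_2=\sigma_2=0$, write $\lambda=\lambda_1$ and $\sigma=\sigma_1$, and let Assumptions \ref{a:bound} and \ref{a:reg} hold. Suppose that
\begin{align}
\mu&:=\frac{\lambda}{C_{\beta,\EE}}-\lambda^2-\kappa\sigma^2>0,\label{eq:mu}\\
\nu&:=\frac{2\big(\sqrt2\lambda c_1+(\lambda^2+\kappa\sigma^2)c_2\big)\beta K_\beta}{\mu}
\max\big\{\sqrt{V(0)},V(0)\big\}<\frac12.\label{eq:nu}
\end{align}
Then $m(t)$ has a limit $\tilde v\in\RR^d$ as $t\to\infty$, and
\begin{equation}\label{eq:err}
\EE(\tilde v)\le\uE+r(\beta)+\frac{\log2}{\beta}.
\end{equation}
If the support of $f_0$ contains a minimizer of $\EE$, then $r(\beta)\to0$ as $\beta\to\infty$.
\end{theorem}

\begin{proof}
The limit exists by Proposition \ref{p:micro}. The function $w=w_\beta$ has mean one under $f_0$ and is Lipschitz with constant $L=\beta c_1K_\beta$. By the Cauchy--Schwarz inequality,
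\begin{equation}\label{eq:end}
|w(\tilde v)-1|^2\le L^2\int_{\RR^d}|\tilde v-v|^2f_0(v)\,dv
=L^2\left(2V(0)+|\tilde v-m(0)|^2\right).
\end{equation}
By Proposition \ref{p:micro} and $\mu\le\lambda$, the right-hand side is at most $6\lambda^2L^2V(0)/\mu^2$. On the other hand, \eqref{eq:nu} gives $8\lambda^2L^2V(0)/\mu^2\le\nu^2<1/4$. Hence $w(\tilde v)>1/2$, and taking logarithms yields \eqref{eq:err}.

The last assertion is the Laplace principle. For $\delta>0$, the open set $\{\EE<\uE+\delta\}$ meets the support of $f_0$, so it has mass $p>0$. Thus $1\le K_\beta\le e^{\beta\delta}/p$, that is, $0\le r(\beta)\le\delta-\beta^{-1}\log p$. Let $\beta\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{remark}\label{r:lip}
The proof applies to every $\beta>0$ and does not involve $\nabla^2\EE$. The theorem therefore holds for every bounded $c_1$-Lipschitz objective, with \eqref{eq:nu} replaced by the weaker condition
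\[
\frac{\sqrt6\,\lambda c_1\beta K_\beta}{\mu}\sqrt{V(0)}\le\frac12.
\]
\end{remark}

\subsection{The case including the macroscopic best estimate}\label{S42}

Cases (a) and (b) of the next statement are Theorems 4.2 and 4.3 of \cite{BBP}. The latter is stated there for $\beta=\alpha$. Neither this restriction nor Assumption \ref{a:bound} is needed.

\begin{theorem}\label{t:full}
Let $f$ solve \eqref{eq:boltz} and let Assumption \ref{a:reg} hold. Suppose that
\[
\mu:=2\lambda_2-4K_\alpha s_2-s_1>0\qquad\text{and}\qquad\nu<\frac34,
\]
where either
\begin{itemize}
\item[(a)] $\lambda_1=\sigma_1=0$ and
$\displaystyle\nu:=\frac{4(2\lambda_2+s_2)c_2\,\alpha K_\alpha^2}{\mu}\,V(0)$, or
\item[(b)] $\displaystyle\nu:=\frac{8\big(\sqrt2\lambda_1c_1+(s_1+2\lambda_2+s_2)c_2\big)\alpha K_\alpha^2}{\mu}\max\big\{\sqrt{V(0)},V(0)\big\}$.
\end{itemize}
Then $V(t)\le V(0)e^{-\mu t}$, and the conclusions of Theorem \ref{t:main} hold with $\alpha$ in place of $\beta$.
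\end{theorem}

\begin{proof}
Let $w=w_\alpha$ and $L:=\sup|\nabla w|\le\alpha c_1K_\alpha$. We first rewrite the hypotheses in terms of $L$. Taylor's formula gives
\[
\uE\le\EE\Big(v-\frac{\nabla\EE(v)}{c_2}\Big)\le\EE(v)-\frac{|\nabla\EE(v)|^2}{2c_2},
\]
which is Glaeser's inequality $|\nabla\EE|^2\le2c_2(\EE-\uE)$. With $y=2\alpha(\EE-\uE)$ it follows that $|\nabla w|^2\le\alpha c_2K_\alpha^2\,ye^{-y}$, so $L^2\le\alpha c_2K_\alpha^2/e$. Since $6/e<8/3$ and $K_\alpha\ge1$, in both cases (a) and (b) we have
\begin{equation}\label{eq:eta}
\eta:=\frac{2\lambda_1L\sqrt{V(0)}+6\lambda_2L^2V(0)}{\mu}\le\frac\nu3<\frac14.
\end{equation}
As $\mu\le2\lambda_2$, this implies $L^2V(0)<1/12$. Moreover, $\mu>0$ gives $\lambda_1^2<2\lambda_2-4\lambda_2^2\le1/4$. Hence $\lambda_1,\lambda_2<1/2$, and Proposition \ref{p:full} applies.

Next let $M(t):=\la w(v)\ra$, so that $M(0)=1$. Testing \eqref{eq:boltz} with mollifications of $w$ shows that $M$ is Lipschitz in time, because $0<w\le K_\alpha$. The identities
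\[
Mz=\la(w(v)-w(m))\,x\ra,\qquad
M-1=\int_{\RR^{2d}}\big(w(v)-w(u)\big)f(v,t)f_0(u)\,dv\,du
\]
give
\begin{equation}\label{eq:static}
|z|\le\frac{2LV}{M},\qquad
|M(t)-1|^2\le L^2\left(2V(t)+2V(0)+|m(t)-m(0)|^2\right).
\end{equation}

Let $[0,T)$ be the maximal interval on which $M>1/3$ and $L^2V<1/12$. On it $|z|\le6LV$, and therefore $|z|^2\le3V$. Proposition \ref{p:full} yields
\[
\dot V\le-(2\lambda_2-s_1-4s_2)V\le-\mu V,\qquad
|\dot m|\le\lambda_1\sqrt V+6\lambda_2LV.
\]
Thus $V(t)\le V(0)e^{-\mu t}$ for $t<T$, and $L\int_0^T|\dot m|\,dt\le\eta$. By \eqref{eq:eta} and \eqref{eq:static}, for $t<T$,
\[
L^2V(t)\le L^2V(0)<\frac1{12},\qquad
|M(t)-1|^2\le\frac13+\frac1{16}<\Big(\frac23\Big)^2.
\]
Both inequalities defining $T$ hold with a fixed margin, so $T=\infty$ by continuity.

It follows that $m(t)$ converges to a point $\tilde v$ with $L|\tilde v-m(0)|<1/4$. Now \eqref{eq:end} gives $|w(\tilde v)-1|^2<\frac16+\frac1{16}<\frac14$. Hence $w(\tilde v)>1/2$, and we conclude as in Theorem \ref{t:main}.
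\end{proof}

We end the analysis with two comments on the hypotheses of the main theorem.

\begin{remark}
Theorem \ref{t:main} remains true without Assumption \ref{a:bound} if $C_{\beta,\EE}$ is replaced by $2K_\beta$ in \eqref{eq:mu}. To see this, take $w=w_\beta$, $L=\beta c_1K_\beta$ and $M=\la w(v)\ra$. Then $\gamma\ge w(v_*)/(2K_\beta)$, and independence gives $G\ge MV/K_\beta$. As long as $M>1/2$, the estimates in the proof of Proposition \ref{p:micro} hold with the new $\mu$. The second bound in \eqref{eq:static} then gives
\[
|M-1|^2\le8\lambda^2L^2V(0)/\mu^2\le\nu^2<1/4.
\]
So $M>1/2$ for all times, and \eqref{eq:end} finishes the proof as before. The condition $\mu>0$ now reads $\lambda>2K_\beta(\lambda^2+\kappa\sigma^2)$, which has the same form as for the macroscopic estimate alone.
\end{remark}

\begin{remark}
Condition \eqref{eq:nu} forces $2\sqrt2\,c_1\beta\sqrt{V(0)}<1/2$. For a fixed $f_0$ of positive variance, one therefore cannot let $\beta\to\infty$ in \eqref{eq:err}. The dependence of the hypotheses on $\beta$ is pointed out in \cite{BBP}, and the analogous restriction for CBO is discussed in \cite[Section 2.1]{FKR}. Estimate \eqref{eq:end} shows what the condition does: it keeps the limit so close to the initial population that its weight differs from the initial average weight by less than half of that average.
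\end{remark}

\section{Conclusions}

The convergence theorem for the pairwise KBO dynamics follows from three elementary averages over a pair of particles and the Lipschitz estimate \eqref{eq:end}. Adding a continuity argument covers the macroscopic and combined dynamics with their original constants. In the anisotropic case $\kappa=1$, so the dimension does not appear explicitly in the conditions. The method relies on a concentrated initial distribution, as do the theorems themselves. Treating widely spread data for the pairwise dynamics would require an argument that exploits the preference of $\gamma$ for the better of the two particles.

\end{document}
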